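# Functional conditional volatility with missing data: imputation noise vanishes in infinite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the noise created by kernel imputation of missing responses when the conditional variance of a scalar-on-function regression is estimated from independent observations. With a finite-dimensional predictor, this noise is known to enter the limit law. We prove that the opposite holds for Gaussian curves. We first obtain a central limit theorem and valid confidence intervals for the imputed estimator at a newly drawn curve, for an arbitrary law of the predictor. We then show that the imputation noise is negligible for every infinite-dimensional Gaussian predictor, whatever its covariance and whatever the norm. At a given bandwidth, the imputed estimator therefore has a smaller asymptotic variance than the estimator computed from complete data. When the eigenvalues decay polynomially, the result holds at almost every fixed curve, but it fails at the mean curve.

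## 1. Introduction

The volatility of a daily return is often explained by information recorded at a higher frequency, such as an intraday price curve. The conditional variance is then a function of a curve, and it can be estimated by smoothing squared residuals. See Fan and Yao (1998) for scalar predictors and Chaouch (2019) for functional ones.

When responses are missing, one may discard the incomplete records, which gives the *simplified* estimator. One may also fill the gaps with that estimator and smooth again, which gives the *imputed* estimator. In finite dimension the two were compared by Chu and Cheng (1995) and González-Manteiga and Pérez-González (2004) for regression, and by Pérez-González et al. (2010) for the variance. If the two smoothing steps have comparable bandwidths, the errors in the imputed values contribute to the asymptotic variance.

For functional predictors, the limit theory of a single smoothing step is well developed (Ferraty et al., 2007; Ling et al., 2015; Schafgans and Zinde-Walsh, 2026). It involves only the probabilities of balls around the evaluation point. Imputation also involves the balls around the neighbours of that point, and their intersections. The work on randomly centred Gaussian balls (Dereich, 2003; Dereich and Lifshits, 2005) and on graphs built from Gaussian curves (Zhong et al., 2026) does not address these intersections.

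Djeniah, Chaouch and Bouchentouf (2023), hereafter DCB, introduced the imputed estimator of functional volatility. Their Theorem 4.6 announces an asymptotic variance equal to the complete-data variance *multiplied* by the response probability. This is the variance one would obtain if the imputed values were exact. Their proof bounds the imputation error by a uniform rate $\lambda_n'$ and assumes $\sqrt{n\phi_2(h_2)}\,\lambda_n'\to0$. However, their condition (4.4) forces this quantity to tend to infinity, so the hypotheses cannot be met. We ask whether the formula can nevertheless be true, and for which predictors.

### 1.1. Contributions and organization of the paper

We show that, at a typical curve of a Gaussian predictor, **the formula is true if and only if the predictor is infinite-dimensional**.

- Theorem 4.1 gives the limit law of the imputed estimator on any separable semi-metric space, with no assumption on the form of the small ball probabilities.
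- Theorem 4.2, the main result, shows that the imputation noise is exponentially small in the number of regular directions of the predictor, uniformly over all norms.
- Theorem 4.3 recovers the classical finite-dimensional behaviour and completes the dichotomy.
- Theorem 4.4 treats fixed curves and shows that exceptional curves exist.

To our knowledge, the imputation error has not previously been controlled at the scale of the limit law for an infinite-dimensional predictor.

Section 2 describes the setting and Section 3 defines the estimators. Section 4 states the assumptions and results, and Section 5 discusses their scope. The proofs follow, with two technical lemmas proved in the Appendix.

### 1.2. Notations

The predictor has law $\mu$ on a separable semi-metric space $(\mathcal E,d)$. Closed balls are written $B(x,h)$, and $F_x(h)=\mu(B(x,h))$. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, $|\cdot|$ for the Euclidean norm of $\mathbb R^n$, and $\Phi$ for the standard normal distribution function. The letters $C,c$ denote positive constants that do not depend on $n$. We set $0/0=0$.

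The evaluation point $x$ may be random. The symbols $o_P$ and $O_P$ refer to the joint law of $x$ and the sample. The notation $Z_n\Rightarrow\mathcal N(0,1)$ means
$$\sup_u|\mathbb P(Z_n\le u\mid x)-\Phi(u)|=o_P(1).$$
For deterministic $x$, this is ordinary convergence in distribution.

## 2. Settings

### 2.1. Model

Let $(X_t,Y_t,\delta_t)$, $t=1,\dots,n$, be independent copies of $(X,Y,\delta)$, where
$$Y=m(X)+\sqrt{U(X)}\,\varepsilon,\qquad \mathbb E(\varepsilon\mid X)=0,\qquad \mathbb E(\varepsilon^2\mid X)=1 .$$
Put $\omega(x)=\mathbb E\{(\varepsilon^2-1)^2\mid X=x\}$.

### 2.2. Missing at random assumption

The curve $X_t$ is always observed. The response $Y_t$ is observed when $\delta_t=1$, and we then call $t$ a *respondent*. We assume that $\delta$ and $Y$ are independent given $X$, and write $\pi(x)=\mathbb P(\delta=1\mid X=x)$.

### 2.3. Regular directions: definition and examples

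A probability $\nu$ is log-concave if $\nu(tA+(1-t)A')\ge\nu(A)^t\nu(A')^{1-t}$ for compact sets $A,A'$ and $0<t<1$. Gaussian laws are log-concave, and so are weak limits of log-concave laws (Borell, 1974).

**Definition 2.1.** Let $\mathcal E$ be a separable Banach space and $d(x,y)=\|x-y\|$. We say that $\mu$ has $\ell$ *regular directions* if $\mathcal E=V\oplus V'$, with $\dim V=\ell$ and $V'$ closed, and
$$\mu=f\cdot(\mathrm{Leb}_V\otimes\nu),$$
where $\nu$ is a log-concave probability on $V'$ and $f$ is continuous at $\mu$-almost every point. It has *infinitely many* regular directions if this holds for arbitrarily large $\ell$.

A semi-norm is handled by passing to the completed quotient space.

**Example 2.1 (Gaussian predictors).** Suppose that $X$ is Gaussian with infinite-dimensional support. For any $\ell$, there are continuous linear functionals $g_1,\dots,g_\ell$ such that the $g_i(X)$ are independent with variance one. Put $u_i=\operatorname{Cov}(g_i(X),X)$. Then $\Pi y=\sum_i g_i(y)u_i$ is a continuous projection, and $\Pi X$ is independent of $X-\Pi X$. Its range and kernel serve as $V$ and $V'$. Thus $\mu$ has infinitely many regular directions.

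**Example 2.2 (Non-Gaussian predictors).** The same holds for an infinite orthonormal expansion in a Hilbert space whose scores are independent with log-concave densities. It also holds for any law that has a continuous density with respect to one of these examples.

## 3. Definition of the estimators

### 3.1. Simplified estimator

Let $K,W$ be kernels and $h_1,h$ bandwidths. Write $K_{y,z}=K(d(y,z)/h_1)$ and $W_{y,z}=W(d(y,z)/h)$. Following DCB, set
$$m_{n,0}(y)=\frac{\sum_t\delta_tY_tK_{y,X_t}}{\sum_t\delta_tK_{y,X_t}},\qquad r_t=\{Y_t-m_{n,0}(X_t)\}^2,\qquad U_{n,0}(y)=\frac{\sum_t\delta_tr_tW_{y,X_t}}{\sum_t\delta_tW_{y,X_t}}.$$

### 3.2. Nonparametric imputed estimator

With $a_i=W_{x,X_i}/\sum_tW_{x,X_t}$, the imputed estimator is
$$U_{n,1}(x)=\sum_i a_i\{\delta_ir_i+(1-\delta_i)U_{n,0}(X_i)\}=\sum_jw_jr_j,$$
where
$$w_j=\delta_ja_j+\sum_i(1-\delta_i)a_is_{ij},\qquad s_{ij}=\frac{\delta_jW_{X_i,X_j}}{\sum_t\delta_tW_{X_i,X_t}}.\tag{3.1}$$
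The bandwidths may depend on $x$. The same pair is then used in every step of the computation of $U_{n,1}(x)$.

The population versions of one and two smoothing steps are
$$p(y,z)=\frac{W_{y,z}}{\int W_{y,u}\,\mu(du)},\qquad p_1(z)=p(x,z),\qquad p_2(z)=\int p(x,y)p(y,z)\,\mu(dy).$$
With $\rho=(1-\pi(x))/\pi(x)$, define
$$\sigma_n^2=\frac{\pi(x)U^2(x)\omega(x)\|p_1\|_\mu^2}{n},\qquad R_n=\frac{\|p_2\|_\mu}{\|p_1\|_\mu},\qquad I_n=\frac{\|p_1+\rho p_2\|_\mu^2}{\|p_1\|_\mu^2}.$$
Under the small ball conditions of DCB, $\sigma_n^2$ is equivalent to their announced variance $\sigma_1^2(x)/(n\phi_2(h))$. The complete-data and simplified estimators have asymptotic variances $\sigma_n^2/\pi(x)$ and $\sigma_n^2/\pi^2(x)$. Since $p_1,p_2\ge0$,
$$1+\rho^2R_n^2\le I_n\le(1+\rho R_n)^2.\tag{3.2}$$

## 4. Assumptions and main results

**(A1)** The measurable kernels $K,W$ vanish outside $[0,1]$. On $[0,1]$ they lie between two positive constants.

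**(A2)** The functions $\pi$ and $\omega$ are continuous, $\inf\pi>0$ and $\omega>0$. Moreover, $\mathbb E(|\varepsilon|^{4+2\kappa}\mid X)\le C$ for some $\kappa\in(0,1]$.

**(A3)** The functions $m$ and $U$ are Hölder of orders $\alpha$ and $\beta$, and $U>0$.

**(A4)** The point $x$ is independent of the sample. The bandwidths are measurable functions of $x$ with $0<3h\le h_1$. In probability, $h_1\to0$ and $k:=nF_x(h)\to\infty$.

**(A5)** The point $x$ has law $\mu$, and one of the following holds:

1. $h$ does not depend on $x$;
2. $\mathbb P\{\phi_n\le F_x(h(x))\le2\phi_n\}\to1$ for some numbers $\phi_n>0$.

Conditions (A1)–(A3) are of the usual kind. In (A4), the expected number $k$ of curves in the window may grow arbitrarily slowly. Assumption (A5) says that volatility is evaluated at a new curve, with either a global bandwidth or one of nearest-neighbour type.

To remove the bias we use the condition
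$$\sqrt k\,(h^\beta+h_1^{2\alpha})=o_P(1).\tag{4.1}$$
If the distribution functions $F_x$ are continuous, then (A4), (A5) and (4.1) hold together when $h_1=3h$ and $F_x(h(x))=k_n/n$, with $k_n\to\infty$ slowly enough.

### 4.1. Asymptotic distribution

**Theorem 4.1.** *Under (A1)–(A5), $I_n=O_P(1)$ and*
$$\frac{U_{n,1}(x)-U(x)-B_n(x)}{\sigma_n\sqrt{I_n}}\Rightarrow\mathcal N(0,1).$$
*The bias term $B_n(x)$ depends only on $x$ and $(X_t,\delta_t)_{t\le n}$, and $|B_n(x)|\le C(h^\beta+h_1^{2\alpha})$. Under (4.1) it may be omitted.*

Suppose that $\pi<1$. By (3.2), the limit law with the variance announced by DCB,
$$\frac{U_{n,1}(x)-U(x)-B_n(x)}{\sigma_n}\Rightarrow\mathcal N(0,1),\tag{4.2}$$
holds exactly when $R_n=o_P(1)$.

**Theorem 4.2.** *Assume (A1)–(A5). If $\mu$ has $\ell\ge2$ regular directions, then*
$$\limsup_{n\to\infty}\mathbb E\min(R_n,1)\le Ce^{-\ell/1080},$$
*where $C$ depends only on the bounds in (A1). If $\mu$ has infinitely many regular directions, then $I_n\to1$ in probability and (4.2) holds.*

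**Theorem 4.3.** *Assume (A1)–(A5). Let $\mathcal E=\mathbb R^\ell$, with any norm, and let $\mu$ have a density that is continuous $\mu$-almost everywhere. Let $\overline W$ be the probability density proportional to $W(\|\cdot\|)$. Then, in probability,*
$$I_n\longrightarrow\frac{\|\overline W+\rho\,\overline W*\overline W\|_2^2}{\|\overline W\|_2^2}.$$
*The limit exceeds one whenever $\pi(x)<1$.*

The convolution in Theorem 4.3 is familiar from the finite-dimensional literature cited above. Applying that theorem on the support of $\mu$, and using Example 2.1, we obtain the answer to our question.

**Corollary 4.1.** *Let $X$ be a non-constant Gaussian element of a separable Banach space. Assume (A1)–(A5) and $\pi<1$. Then (4.2) holds if and only if the support of $X$ is infinite-dimensional.*

**Remark 4.1.** The proof rests on the following picture. A neighbour of a typical curve rarely has far fewer neighbours than the curve itself. If it has far more, its imputed value is very precise. If it has a comparable number, then in high dimension it shares few of them with other such neighbours, and the imputation errors average out.

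**Remark 4.2.** Fast decay of the small ball probabilities does not imply (4.2). For an ultrametric and the uniform kernel, $p_2=p_1$, so $I_n=\pi(x)^{-2}$. Yet $F_x(h)$ can then decay as fast as one likes. Take sequences of independent uniform symbols from rapidly growing alphabets, at distance $2^{-j}$ when they first differ in position $j$.

**Remark 4.3.** The imputed regression estimator with kernel $W$ and bandwidth $h$ is $\sum_jw_jY_j$. The same proofs apply to it, with $U(x)$ in place of $U^2(x)\omega(x)$ and a bias of order $h^\alpha$.

### 4.2. Behaviour at a fixed curve

The next result does not use (A5). It covers, for example, Brownian motion in $L^2[0,1]$.

**Theorem 4.4.** *Assume (A1)–(A3). Let $X$ be centred Gaussian in a Hilbert space, with decreasing covariance eigenvalues $\lambda_i\sim Ci^{-\gamma}$, $\gamma>1$. There is $c>0$ such that the following hold.*

*(i) For $\mu$-almost every fixed $x$, and all bandwidth sequences satisfying (A4), we have $R_n=O(F_x(h)^c)$ and (4.2) holds.*

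*(ii) Let $x=0$, and assume (A4) and $k\le n^c$. With probability tending to one, $U_{n,0}(X_i)$ is of the form $0/0$ for every non-respondent with $X_i\in B(0,h)$. Consequently, $U_{n,1}(0)\to\pi(0)U(0)$ in probability.*

**Remark 4.4.** Here $-\log F_0(h)$ is of order $h^{-2/(\gamma-1)}$. Hence (A4) and (4.1) force $k$ to be at most a power of $\log n$, and part (ii) applies to every such bandwidth. If the undefined imputations are discarded instead of being set to zero, the estimator reduces to the simplified one.

### 4.3. Asymptotic confidence intervals

Let $\widehat\tau^2=\sum_j\delta_ja_j\{r_j-U_{n,0}(x)\}^2/\sum_j\delta_ja_j$. For $u>0$, define
$$\mathrm{CI}^{\rm full}=U_{n,1}(x)\pm u\,\widehat\tau\Big(\sum_jw_j^2\Big)^{1/2},\qquad \mathrm{CI}^{\rm naive}=U_{n,1}(x)\pm u\,\widehat\tau\Big(\sum_j\delta_ja_j^2\Big)^{1/2}.$$
The second interval treats the imputed values as exact.

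**Corollary 4.2.** *Under (A1)–(A5) and (4.1),*
$$\mathbb P\{U(x)\in\mathrm{CI}^{\rm full}\mid x\}=2\Phi(u)-1+o_P(1),$$
$$\mathbb P\{U(x)\in\mathrm{CI}^{\rm naive}\mid x\}=2\Phi(u/\sqrt{I_n})-1+o_P(1).$$

Thus the first interval is valid for every law $\mu$, and the second is valid when $\mu$ has infinitely many regular directions. In dimension one with the uniform kernel, $I_n\to1+\frac32\rho+\frac23\rho^2$. If $\pi(x)=0.7$, a nominal $95\%$ naive interval then has limiting coverage of about $86\%$. This is in line with the simulations of DCB, where the curves depend on one continuous parameter and coverage falls as the missing rate rises.

## 5. Discussion and future work

The validity of the naive variance depends on the dimension seen by the semi-metric. For Brownian curves it is correct under the $L^2$ norm and under the supremum norm. It is incorrect under a semi-metric based on a fixed number of principal components.

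The gain over complete data is a comparison of variances at equal bandwidth. The imputed estimator uses responses throughout $B(x,2h)$ and has a different bias, so we make no claim about optimized mean squared error.

We have treated independent observations, whereas DCB consider ergodic ones. An extension to dependent curves remains open. We also do not know whether Theorem 4.4(i), without its rate, holds for every infinite-dimensional Gaussian law. The constant $1/1080$ has not been optimized.

## Proof of main results

We begin with two geometric inequalities. The first is the sharp Young inequality for $L^{4/3}*L^{4/3}\subset L^2$, applied to indicators.

**Lemma 1** (Beckner, 1975; Brascamp and Lieb, 1976). *If $S,S'\subset\mathbb R^\ell$ have finite volumes $a,b$, then*
$$\|1_S*1_{S'}\|_2^2\le\Big(\frac4{3\sqrt3}\Big)^{\ell}(ab)^{3/2}.$$

**Lemma 2.** *In the setting of Definition 2.1, let $\ell\ge2$ and let $D\subset\mathcal E$ be a bounded convex Borel set. For $z'\in V'$, put $v(z')=\mathrm{Leb}\{s\in V:s+z'\in D\}$. Then*
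$$\int v^{5/4}d\nu\int v^{3/4}d\nu\le e^{\ell/12}\Big(\int v\,d\nu\Big)^2.$$

The proof is in the Appendix.

Let $P_x$ be $\mu$ conditioned on $B(x,h(x))$, and set
$$T(x,y)=\frac{F_y(h(x))}{F_x(h(x))},\qquad \Lambda=\int T(x,y)^{-3/4}P_x(dy).$$
In case 1 of (A5), let $G_n=\{x:F_x(h)>0\}$, which has full measure by separability. In case 2, let $G_n=\{x:\phi_n\le F_x(h(x))\le2\phi_n\}$.

The next lemma exchanges the roles of a point and its neighbour. This is the idea behind the friendship paradox (Feld, 1991) and the mass transport principle (see Aldous and Lyons, 2007).

**Lemma 3.** *Assume (A5). Fix $y\in\mathcal E$ and $t>0$. Let $A$ be a nonempty subset of*
$$A_t(y)=\{x\in G_n:d(x,y)\le h(x),\ T(x,y)\le t\},$$
*and let $D=\bigcup_{x\in A}B(y,h(x))$. Then $A\subset D$, and*
$$\mu(D)\le2tF_x(h(x))\qquad\text{for every }x\in A.$$
*Moreover, $\mathbb E(\Lambda1_{G_n})\le7$, so $\Lambda=O_P(1)$.*

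*Proof.* The inclusion follows from the symmetry of $d$. In case 1, $\mu(D)=F_y(h)\le tF_x(h)$. In case 2, $D$ is a union of nested balls of measure at most $2t\phi_n$, and $\phi_n\le F_x(h(x))$.

Taking $A=A_t(y)$ and using Fubini's theorem gives
$$\int_{G_n}P_x(T\le t)\,\mu(dx)=\int\mu(dy)\int_{A_t(y)}\frac{\mu(dx)}{F_x(h(x))}\le2t.$$
Hence $\mathbb E(\Lambda1_{G_n})\le1+\int_1^\infty2u^{-4/3}du=7$. ∎

From now on write $F=F_x(h)$. By (A1), $p(y,\cdot)$ is a probability density on $B(y,h)$ bounded by $C/F_y(h)$. The Cauchy–Schwarz and Minkowski inequalities therefore give
$$F^{-1}\le\|p_1\|_\mu^2\le CF^{-1},\qquad R_n\le C\int T^{-1/2}dP_x\le C\Lambda^{2/3}.\tag{P1}$$

In Lemmas 4 and 5 and the two proofs that follow them, constants may depend on $x$. We repeatedly use Markov's inequality conditionally on $x$, or on $x$ and the design $(X_t,\delta_t)_{t\le n}$.

**Lemma 4.** *Assume (A1)–(A4) and $\Lambda=O_P(1)$. There are numbers $M=M_n\to\infty$ with $M/\sqrt k=o_P(1)$, and functions $q=q_{n,x}$ supported in $B(x,2h)$ with $p_1\le q\le CM/F$, such that the following hold with $\overline w_j=\delta_jq(X_j)/n$:*

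*(a) $\sqrt F\,\|q-p_1-\rho p_2\|_\mu=o_P(1)$;*

*(b) $1-\sum_jw_j=o_P(k^{-1/2})$;*

*(c) $|w-\overline w|=o_P(k^{-1/2})$.*

*Proof.* Put $\eta=n^{-1}+\sup_{d(y,x)<3h}|\pi(y)-\pi(x)|=o_P(1)$. Choose $M\to\infty$ so slowly that $M(\eta+k^{-1/2})=o_P(1)$. Define
$$\mathcal G=\{y\in B(x,h):T(x,y)\ge1/M\},\qquad \widetilde p_2=\int_{\mathcal G}p_1(y)p(y,\cdot)\,\mu(dy),\qquad q=p_1+\rho\widetilde p_2.$$
Then $\widetilde p_2\le CM/F$. As in (P1),
$$\sqrt F\,\|p_2-\widetilde p_2\|_\mu\le C\int_{T<1/M}T^{-1/2}dP_x\le CM^{-1/4}\Lambda,$$
which proves (a).

By Chebyshev's inequality, with probability tending to one, $a_i=\vartheta p_1(X_i)/n$ for all $i$, where $\vartheta=1+o_P(1)$. Let $N_i$ be the number of respondents in $B(X_i,h)$. Let $\mathbb E_y$ denote expectation given $x$, $X_i=y$ and $\delta_i=0$. Under this conditioning $N_i$ is binomial, with $n-1$ trials and success probability at least $cF_y(h)$. Writing $s_i=(s_{ij})_j$, we have
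$$\mathbb E_y(1+N_i)^{-1}\le\frac C{kT(x,y)},\qquad |s_i|^2\le\frac C{1+N_i}.\tag{P2}$$

By (3.1),
$$1-\sum_jw_j=\vartheta\cdot\frac1n\sum_i(1-\delta_i)p_1(X_i)1\{N_i=0\}.$$
Since $1\{N_i=0\}\le(1+N_i)^{-3/4}$, Jensen's inequality and (P2) bound the conditional mean of the average by $Ck^{-3/4}\Lambda$. This proves (b).

For (c), consider the vector $n^{-1}\sum_i(1-\delta_i)p_1(X_i)s_i$. By (P2), the terms with $X_i\notin\mathcal G$ have total expected norm at most $Ck^{-1/2}M^{-1/4}\Lambda$.

In the other terms, replace $s_{ij}$ by $\widetilde s_{ij}=\delta_jp(X_i,X_j)/(n\pi(x))$. We have $\widetilde s_i=Z_is_i$ with $Z_i=\sum_j\widetilde s_{ij}$. For $y\in\mathcal G$, $Z_i$ has mean $1+O(\eta)$ and variance at most $CM/k$. Hence, by the Cauchy–Schwarz inequality,
$$\mathbb E_y|s_i-\widetilde s_i|\le C\sqrt{M/k}\,\big(\eta+\sqrt{M/k}\big)=o_P(k^{-1/2}).$$

After these two changes, the $j$th coordinate of the vector is $\delta_j\widehat p_j/(n\pi(x))$, where
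$$\widehat p_j=\frac1n\sum_{i\ne j}(1-\delta_i)1_{\mathcal G}(X_i)p_1(X_i)p(X_i,X_j).$$
Given $x$ and $X_j=z$, the summands are independent and bounded by $CM/F^2$. So $\widehat p_j$ has mean $\{1-\pi(x)+O(\eta)\}\widetilde p_2(z)$ and variance at most $CM\widetilde p_2(z)/(nF^2)$. Since $\int\widetilde p_2\,d\mu\le1$,
$$\mathbb E\Big[\sum_jn^{-2}\{\widehat p_j-(1-\pi(x))\widetilde p_2(X_j)\}^2\,\Big|\,x\Big]\le\frac{CM}k\Big(\eta^2+\frac1k\Big)=o_P(k^{-1}).$$
Thus $|w/\vartheta-\overline w|=o_P(k^{-1/2})$. Finally, $\mathbb E(|\overline w|^2\mid x)\le\|q\|_\mu^2/n=O_P(1/k)$ by (P1), and (c) follows. ∎

**Lemma 5.** *Assume (A1)–(A4), and put $e_j=Y_j-m(X_j)$. Let $c_j\ge0$ be functions of $x$ and the design, with $\sum_jc_j\le1$, that vanish except on respondents in $B(x,2h)$. For these respondents let $b_j=m(X_j)-\mathbb E\{m_{n,0}(X_j)\mid x,\text{design}\}$. Then $|b_j|\le Ch_1^\alpha$, and*
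$$\sum_jc_j(r_j-e_j^2-b_j^2)=o_P\Big(\big(\textstyle\sum_jc_j^2\big)^{1/2}+k^{-1/2}\Big),\qquad \displaystyle\sum_jc_j(r_j-e_j^2)^2=o_P(1).$$

The proof is in the Appendix.

### Proof of Theorem 4.1

We use (A5) only through the bound $\Lambda=O_P(1)$. By (P1) and (3.2), $I_n=O_P(1)$. Put
$$\xi_j=e_j^2-U(X_j),\qquad B_n(x)=\sum_jw_j\{U(X_j)-U(x)+b_j^2\}.$$
The weights are nonnegative, sum to at most one, and are supported in $B(x,2h)$. This gives the bound on $B_n(x)$.

Since $|w|=O_P(k^{-1/2})$, Lemmas 4(b) and 5 yield
$$U_{n,1}(x)-U(x)-B_n(x)=\sum_jw_j\xi_j+o_P(k^{-1/2}).$$
Given $x$ and the design, $\sum_j(w_j-\overline w_j)\xi_j$ is centred with variance at most $C|w-\overline w|^2$. By Lemma 4(c), we may therefore replace $w$ by $\overline w$.

Given $x$, the variables $\overline w_j\xi_j$ are independent and centred. By continuity and Lemma 4(a), their total variance is
$$\frac1n\int q^2\pi U^2\omega\,d\mu=(1+o_P(1))\,\sigma_n^2I_n,$$
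and $\sigma_n^2I_n\ge c/k$. Since $\overline w_j\le CM/k$, the Lyapunov ratio of order $2+\kappa$ is $O_P((M/\sqrt k)^\kappa)=o_P(1)$. The Berry–Esseen theorem completes the proof. ∎

### Proof of Corollary 4.2

Take $c_j=\delta_ja_j/\sum_t\delta_ta_t$, so that $\max_jc_j=O_P(1/k)$. By (A2) and the weighted law of large numbers,
$$\sum_jc_je_j^2\to U(x),\qquad \sum_jc_je_j^4\to U^2(x)(1+\omega(x))$$
in probability. The second bound of Lemma 5 allows us to replace $e_j^2$ by $r_j$. Hence, in probability,
$$U_{n,0}(x)\to U(x),\qquad \widehat\tau^2\to U^2(x)\omega(x).\tag{P3}$$
This step uses only (A1)–(A4).

Given $x$, $|\overline w|^2$ is a sum of independent terms bounded by $CM^2/k^2$, and its mean is at least $c/k$. Chebyshev's inequality and Lemma 4 give $\widehat\tau^2|w|^2=(1+o_P(1))\sigma_n^2I_n$. In the same way, $\widehat\tau^2\sum_j\delta_ja_j^2=(1+o_P(1))\sigma_n^2$. Now apply Theorem 4.1. ∎

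### Proof of Theorem 4.2

Let $\overline\mu=\mathrm{Leb}_V\otimes\nu$, and write $y'$ for the component of $y$ in $V'$. The density $f$ is positive and continuous at almost every $x$, and $h=o_P(1)$. We may therefore shrink $G_n$, keeping $\mu(G_n)\to1$, so that for $x\in G_n$,
$$h(x)\le1,\qquad 0<f(x)/2\le f\le2f(x)\ \text{ on }B(x,2h(x)).\tag{P4}$$

For $u\in\mathcal E$, define the section of the ball and its volume by
$$S_h(u)=\{s\in V:\|s+u'\|\le h\},\qquad v_h(u)=\mathrm{Leb}\,S_h(u).$$
Both depend only on $u'$, and $v_h(-u)=v_h(u)$.

By (A1), $R_n\le C\sqrt F\,\|g\|_\mu$, where
$$g(z)=\int\frac{1\{\|z-y\|\le h\}}{F_y(h)}\,P_x(dy).$$
Fix $M\ge1$, now independent of $n$, and put $L=(3/2)^\ell$. Write $g=g_0+g_1+g_2$ by restricting the integral as follows:

- for $g_0$, to $T(x,y)\notin[1/M,M]$;
- for $g_1$, to $T(x,y)\in[1/M,M]$ and $v_h(z-y)\le Lv_h(y-x)$;
- for $g_2$, to $T(x,y)\in[1/M,M]$ and $v_h(z-y)>Lv_h(y-x)$.

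*Study of the term $g_0$.* By Minkowski's inequality,
$$\sqrt F\,\|g_0\|_\mu\le\int_{T\notin[1/M,M]}T^{-1/2}dP_x\le M^{-1/4}\Lambda+M^{-1/2}.\tag{P5}$$

*Study of the term $g_1$.* Fix $x\in G_n$, and abbreviate $a=v_h(y-x)$ and $b=v_h(z-y)$. The quantity $\overline\mu(B(y,h))=\int b\,\nu(dz')$ depends only on $y'$. By (P4), every $y$ contributing to $g_1$ has $y'$ in
$$H=\Big\{y':\int b\,\nu(dz')\le\frac{2MF}{f(x)}\Big\}.$$
On the domain of integration, $P_x\le2f(x)\overline\mu/F$ and $1/F_y(h)\le M/F$. Let $s$ be the $V$-component of $z-x$. Integrating out the $V$-component of $y$ gives
$$g_1(z)\le\frac{2Mf(x)}{F^2}\int_H1\{b\le La\}\,\big(1_{S_h(y-x)}*1_{S_h(z-y)}\big)(s)\,\nu(dy').$$
When $b\le La$, Lemma 1 bounds the squared $L^2(V)$ norm of the convolution by
$$\Big(\frac4{3\sqrt3}\Big)^\ell L^{1/2}a^2b=(8/9)^{\ell/2}a^2b.$$
So for fixed $y'\in H$, the integrand, as a function of $z$, has $L^2(\overline\mu)$ norm at most $(8/9)^{\ell/4}a\sqrt{2MF/f(x)}$.

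By (P4), $\int a\,\nu(dy')=\overline\mu(B(x,h))\le2F/f(x)$, and $\mu\le2f(x)\overline\mu$ on the support of $g_1$. Minkowski's inequality now yields
$$\sqrt F\,\|g_1\|_\mu\le8M^{3/2}(8/9)^{\ell/4}.\tag{P6}$$

*Study of the term $g_2$.* Since $g_2\le M/F$, we have $F\|g_2\|_\mu^2\le M\int g_2\,d\mu$. We average over $x$ and integrate over the middle point $y$ last:
$$\mathbb E\big(1_{G_n}F\|g_2\|_\mu^2\big)\le M\int J(y)\,\mu(dy),$$
where
$$J(y)=\int_A\int_{B(y,h(x))}\frac{1\{v_{h(x)}(z-y)>Lv_{h(x)}(x-y)\}}{F_x(h(x))\,F_y(h(x))}\,\mu(dz)\,\mu(dx)$$
and $A=\{x\in G_n:\|x-y\|\le h(x),\ 1/M\le T(x,y)\le M\}$.

Fix $y$ with $A$ nonempty, and let $D=\bigcup_{x\in A}B(y,h(x))$. This is a bounded ball, open or closed, of positive measure. Let $v$ be its section volume, as in Lemma 2. By Lemma 3 and the bound $T\ge1/M$, the denominator in $J(y)$ is at least $\mu(D)^2/(4M^3)$. By (P4), $f(y)/4\le f\le4f(y)$ on $D$. Finally, $v_{h(x)}(z-y)\le v(z')$, so the indicator is at most
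$$L^{-1/4}\,v(z')^{1/4}\,v_{h(x)}(x-y)^{-1/4}.$$
These three facts give, with an absolute constant $C$,
$$J(y)\le\frac{CM^3L^{-1/4}}{\big(\int v\,d\nu\big)^2}\int v^{5/4}d\nu\int_Av_{h(x)}(x-y)^{-1/4}\,\overline\mu(dx).$$

To bound the last integral, fix $x'$. A point $x\in A$ above $x'$ lies in the section of $B(y,h(x))$ above $x'$, and this section has volume $v_{h(x)}(x-y)$. As $x$ varies above $x'$, these sections are nested and are contained in the section of $D$. Therefore the points with $v_{h(x)}(x-y)\le r$ occupy a volume at most $\min(r,v(x'))$. The integral over the $V$-component is thus at most
$$\int_0^\infty\min(u^{-4},v(x'))\,du=\tfrac43\,v(x')^{3/4}.$$
Lemma 2 now gives $J(y)\le CM^3(2/3)^{\ell/4}e^{\ell/12}$. Since $\frac14\log\frac32-\frac1{12}>\frac1{60}$, we obtain
$$\mathbb E\big(1_{G_n}\sqrt F\,\|g_2\|_\mu\big)\le CM^2e^{-\ell/120}.\tag{P7}$$

Combining (P5)–(P7) with Lemma 3 and $(8/9)^{1/4}<e^{-1/120}$ gives
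$$\mathbb E(R_n1_{G_n})\le C\big(M^{-1/4}+M^2e^{-\ell/120}\big).$$
The choice $M=e^{\ell/270}$ proves the stated bound. If $\ell$ can be arbitrarily large, then $R_n=o_P(1)$, and (4.2) follows from (3.2) and Theorem 4.1. ∎

### Proof of Theorem 4.3

Let the density $f$ be positive and continuous at $x$. As $h\to0$, uniformly in $y\in B(x,h)$,
$$\int W_{y,z}\,\mu(dz)=(1+o(1))f(x)h^\ell\int W(\|u\|)\,du.$$
Hence, uniformly in $u$,
$$f(x)h^\ell p_1(x+hu)=(1+o(1))\overline W(u),\qquad f(x)h^\ell p_2(x+hu)=(1+o(1))(\overline W*\overline W)(u).$$
Substituting these into $I_n$ gives the limit. ∎

### Proof of Theorem 4.4

We use de Bruijn's Tauberian theorem (Bingham et al., 1987, Theorem 4.12.9) in the following form. If $Z\ge0$ and $-\log\mathbb Ee^{-\theta Z}\sim c\theta^{1/\gamma}$ as $\theta\to\infty$, with $\gamma>1$, then $-\log\mathbb P(Z\le z)\sim\sup_{\theta>0}(c\theta^{1/\gamma}-\theta z)$ as $z\downarrow0$.

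Work in the eigenbasis, and put $t_i=\theta\lambda_i$. Gaussian integration gives
$$\Psi_x(\theta):=-\log\int e^{-\theta\|x-y\|^2/2}\mu(dy)=\frac12\sum_i\log(1+t_i)+\frac12\sum_i\frac{t_i}{1+t_i}\frac{x_i^2}{\lambda_i}.$$
By comparison with integrals, $\sum_i\log(1+t_i)$ and $\sum_it_i/(1+t_i)$ are asymptotic to positive multiples of $\theta^{1/\gamma}$. The weights $t_i/(1+t_i)$ decrease in $i$. Summation by parts and the strong law of large numbers for $x_i^2/\lambda_i$ then give, for almost every $x$,
$$\Psi_x(\theta)\sim c_1\theta^{1/\gamma},\qquad -\log F_x(h)\sim\sup_{\theta>0}\big(c_1\theta^{1/\gamma}-\theta h^2/2\big).\tag{P8}$$
At $x=0$ the same holds with another constant $c_0>0$. Asymptotics of this kind at random centres are due to Dereich (2003).

**Proof of part (i).** Put
$$\theta_j=j^\gamma,\qquad h_{(j)}^2=2c_1j^{1-\gamma}/\gamma,\qquad \varphi_j=e^{-c_1(1-1/\gamma)j}.$$
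By (P8), $F_x(h)=\varphi_je^{o(j)}$ uniformly for $h\in[h_{(j+1)},h_{(j)}]$. Define the probability
$$\widetilde P_{x,j}(dy)=\exp\{\Psi_x(\theta_j)-\theta_j\|x-y\|^2/2\}\,\mu(dy).$$
Again by (P8),
$$\mu\le\varphi_je^{o(j)}\widetilde P_{x,j}\quad\text{on }B(x,h_{(j)}).\tag{P9}$$

Under $\mu(dx)\widetilde P_{x,j}(dy)$, the coordinates $y_i$ are independent centred normal variables with variances $\lambda_i\{1-t_i/(1+t_i)^2\}$, where $t_i=\theta_j\lambda_i$. The number of indices with $t_i\in[1/2,2]$ is of order $j$, and for these indices the variance is at most $7\lambda_i/9$.

Let $E_j$ be the set of $y$ for which the average of $y_i^2/\lambda_i$ over these indices is at most $8/9$. Chi-square tail bounds give $\epsilon>0$ such that, for large $j$,
$$\mu(E_j)\le e^{-2\epsilon j},\qquad \int\widetilde P_{x,j}(E_j^c)\,\mu(dx)\le e^{-2\epsilon j}.$$
By the Borel–Cantelli lemma, $\widetilde P_{x,j}(E_j^c)\le e^{-\epsilon j}$ eventually, for almost every $x$.

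Put $Q(x,y)=F_y(\|x-y\|)$. For every $y$ we have $\mu\{x:Q(x,y)\le u\}\le u$, and hence
$$\int Q^{-3/4}1\{Q\le u\}\,\mu(dx)\le4u^{1/4}.\tag{P10}$$
Since $Q(x,y)\le F_y(h)$ on $B(x,h)$, for $h\in[h_{(j+1)},h_{(j)}]$ we have
$$\Lambda\le\varphi_j^{-1/4}e^{o(j)}\int_{B(x,h_{(j)})}Q(x,y)^{-3/4}\mu(dy).$$
We cover the domain of this integral by four regions.

1. On $\{Q\le\varphi_je^{-\epsilon j}\}$, (P10) bounds the mean of the integral over $x$ by $4\varphi_j^{1/4}e^{-\epsilon j/4}$.
2. On $E_j\cap\{Q\le\varphi_je^{\epsilon j}\}$, it bounds this mean by $4\varphi_j^{1/4}e^{\epsilon j/4-2\epsilon j}$.
3. On $\{Q>\varphi_je^{\epsilon j}\}$, the integral is at most $\varphi_j^{1/4}e^{-3\epsilon j/4+o(j)}$.
4. On $E_j^c\cap\{Q>\varphi_je^{-\epsilon j}\}$, (P9) bounds the integral by $\varphi_j^{1/4}e^{3\epsilon j/4-\epsilon j+o(j)}$.

By Markov's inequality and the Borel–Cantelli lemma, the first two integrals are eventually at most $j^2$ times the stated bounds, for almost every $x$. Thus $\Lambda\le e^{-\epsilon j/4+o(j)}$, outside a null set that does not depend on the bandwidths.

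By (P1), $R_n=O(F_x(h)^c)$ for some $c>0$. The proof of Theorem 4.1 needs only (A1)–(A4) and the boundedness of $\Lambda$, so (4.2) follows.

**Proof of part (ii).** The quadratic form $u_1^2+(u_1-u_2)^2$ has eigenvalues $\chi$ and $1/\chi$, where $\chi=(3+\sqrt5)/2$. By Chernoff's bound and the rotation invariance of $(X_1,X_2)$,
$$\mathbb P(\|X_1\|\le h,\ \|X_1-X_2\|\le h)\le\exp\{\theta h^2-\Psi_0(\chi\theta)-\Psi_0(\theta/\chi)\}.$$
Choose $\theta$ to maximize $c_0\theta^{1/\gamma}-\theta h^2/2$. Since $\chi^{1/\gamma}+\chi^{-1/\gamma}>2$, (P8) bounds the right side by $F_0(h)^{2+c'}$ for some $c'>0$ and all small $h$.

Decrease $c$, if necessary, so that $(1-c)(2+c')>2$. Then $k\le n^c$ implies $n^2F_0(h)^{2+c'}\to0$. So with probability tending to one, no sample curve in $B(0,h)$ has another sample curve within distance $h$. On this event
$$U_{n,1}(0)=\Big(\sum_j\delta_ja_j\Big)U_{n,0}(0).$$
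The first factor tends to $\pi(0)$ in probability, and (P3) completes the proof. ∎

## Appendix

**Proof of Lemma 2.** We use the following reverse Lyapunov inequality (Bobkov and Madiman, 2011, Corollary 3.2, derived there from Borell, 1973). If $\psi$ is an integrable log-concave function on $(0,\infty)$, then
$$q\mapsto\frac1{\Gamma(q)}\int_0^\infty u^{q-1}\psi(u)\,du$$
is log-concave for $q\ge1$. Bobkov and Madiman use it in a similar way to prove concentration of information.

We may assume $\int v\,d\nu>0$. By the Brunn–Minkowski inequality, $v^{1/\ell}$ is concave on the projection of $D$ onto $V'$. Since $\nu$ is log-concave, the function $\psi(u)=\nu\{v^{1/\ell}>u\}$ is log-concave, and it has bounded support. Therefore
$$\frac1{\Gamma(q+1)}\int v^{q/\ell}d\nu=\frac1{\Gamma(q)}\int_0^\infty u^{q-1}\psi(u)\,du$$
is log-concave in $q\ge1$. Taking $q=3\ell/4,\ \ell,\ 5\ell/4$ gives
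$$\frac{\int v^{5/4}d\nu\int v^{3/4}d\nu}{\big(\int v\,d\nu\big)^2}\le\frac{\Gamma(5\ell/4+1)\,\Gamma(3\ell/4+1)}{\Gamma(\ell+1)^2}.$$
Finally, $(\log\Gamma)''(q+1)=\sum_{j\ge1}(q+j)^{-2}\le1/q$. The logarithm of the right side is thus at most $(\ell/4)^2\cdot4/(3\ell)=\ell/12$. ∎

**Proof of Lemma 5.** Let $N$ be the number of respondents in $B(x,h)$, so that $N/k\to\pi(x)$ in probability. Work conditionally on $x$ and the design, on the event that $N\ge1$ and $h_1\le1$.

For $X_j\in B(x,2h)$, write $m_{n,0}(X_j)=\sum_lH_{jl}Y_l$. Since $h_1\ge3h$, the ball $B(X_j,h_1)$ contains $B(x,h)$. Hence $0\le H_{jl}\le C/N$ and $\sum_lH_{jl}=1$. By (A3), $|b_j|\le Ch_1^\alpha$.

All errors $e_l$ involved have $X_l\in B(x,2h_1)$. They are independent and centred, with bounded fourth moments. With $\overline e_j=\sum_lH_{jl}e_l$, we have $\mathbb E\overline e_j^2\le C/N$, $\mathbb E\overline e_j^4\le C/N^2$, and
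$$r_j-e_j^2-b_j^2=2b_je_j-2b_j\overline e_j-2e_j\overline e_j+\overline e_j^{\,2}.$$
Put $\varsigma^2=\sum_jc_j^2$. After summation against $c_j$, the first, second and fourth terms have expected absolute values at most $Ch_1^\alpha\varsigma$, $Ch_1^\alpha N^{-1/2}$ and $C/N$, respectively.

In the third term, the diagonal part $\sum_jc_jH_{jj}e_j^2$ has mean at most $C/N$. The off-diagonal part has second moment at most $C\sum_{j,l}c_j^2H_{jl}^2\le C\varsigma^2/N$. This proves the first bound.

For the second, write $r_j-e_j^2=(b_j-\overline e_j)(2e_j+b_j-\overline e_j)$. The Cauchy–Schwarz inequality gives $\mathbb E(r_j-e_j^2)^2\le C(h_1^{2\alpha}+N^{-1})$, which is $o_P(1)$. ∎
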